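\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\com}{\mathit{com}}
\newcommand{\dep}{\mathit{dp}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\DSLu}{\ensuremath{\mathbf{DSL}^{u}}}
\newcommand{\DDSLn}{\ensuremath{\mathbf{DDSL}^{\nu}}}

\title{Joint Commitments without Stratification:\\ Fixed Points, Completeness and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Joint Commitments without Stratification}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cignarale and Rincon Galeana axiomatized a dynamic logic of joint commitments on simplicial complexes and left its decidability open. Their language is stratified: a group can only be committed to formulas about its own members. We keep their semantics, remove the stratification, and add fixed points that describe unbounded sequences of commitment updates. Update models are finite, and recursion obeys two restrictions: a fixed-point variable may not occur free under the group modality, nor under an update whose commitment formulas are not Boolean. The resulting logic \DDSLn{} has a sound and strongly complete axiomatization and the finite model property. For a fixed set of agents, its satisfiability problem is NEXPTIME-complete with two agents and 2EXPTIME-complete with three or more. The lower bounds hold without fixed points, whereas the stratified logic is NP-complete. With at least two agents, dropping either restriction on recursion gives a logic that has no recursive axiomatization.
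\end{abstract}

\textbf{Keywords:} Deontic logic, Simplicial complexes, Joint commitments, Fixed points, Complexity

\section{Introduction}
\label{sec:intro}

In a deontic simplicial model, a vertex records what one agent has committed to, and a simplex records that several such commitments are held jointly. Cignarale and Rincon Galeana \cite{CR} introduced this reading together with a static logic \textbf{DSL} and a dynamic logic \textbf{DDSL}. The formula $\D_G\varphi$ says that the group $G$ is jointly committed to $\varphi$, and $[\alpha]\varphi$ says that $\varphi$ holds after the commitment update $\alpha$. Their main theorem is that both logics are sound and complete.

That theorem concerns a \emph{stratified} language, where the scope of a modality for $G$ mentions only members of $G$. Under this restriction $\D_G\varphi$ says no more than that $G$ is present and $\varphi$ is true (Proposition~\ref{prop:collapse}). A stratified formula therefore cannot see how simplices are attached to one another. The language also has no means of describing negotiations of unbounded length. This paper proves completeness without either limitation and determines the complexity of the resulting logic.

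\textbf{Survey of the literature:}
Simplicial models and their product updates come from epistemic logic \cite{BMS,GLR,DGLR}; see \cite{Sink} for a recent treatment of simplicial actions. Individual knowledge on impure complexes was axiomatized under a three-valued semantics in \cite{RDK}. Goubault, Kniazev, Ledent and Rajsbaum \cite{GKLR23,GKLR24} axiomatized distributed knowledge under a two-valued semantics, including the case where every face is a world. Our static completeness theorem is theirs, up to the placement of atoms on vertices and the convention for absent agents. We prove it to keep the paper self-contained and claim no novelty for it.

Over arbitrary Kripke models, satisfiability for dynamic epistemic logic is NEXPTIME-complete \cite{AS}, and it is 2EXPTIME-complete when common knowledge is added \cite{CS}. Our lower bounds follow the idea, used in \cite{AS}, of letting a short sequence of updates select one of exponentially many addresses. They also use a universal modality, which is a familiar source of complexity \cite{Hem}.

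Iterating updates with modal preconditions leads to undecidability, as shown by Miller and Moss \cite{MM}. Updates with Boolean preconditions behave better. They commute \cite{LPW}, and their powers stabilize up to bounded bisimulation \cite{Sadzik}. These facts have been used to decide plan existence from a given finite model \cite{BJS,CMS}. Lemma~\ref{lem:threshold} is a simplicial version of this stabilization argument. We use it uniformly over all models, and for arbitrarily nested fixed points.

\textbf{Main contributions:}
The logic \DDSLn{} has the unstratified group modality, finite update models, and fixed points. Recursion may pass through updates with Boolean commitment formulas, which up to equivalence include all finite updates of \cite{CR}. It may not pass through other updates or through $\D_G$. For a fixed finite set of agents we prove the following.
\begin{enumerate}
\item \DDSLn{} is sound and strongly complete over plain simplicial complexes, and it has the finite model property (Theorem~\ref{thm:main}). This extends the main theorem of \cite{CR} to a strictly more expressive language.
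\item Its satisfiability problem is NEXPTIME-complete for two agents and 2EXPTIME-complete for three or more (Theorem~\ref{thm:complexity}). The lower bounds use neither fixed points nor a common knowledge operator. The stratified logics are NP-complete (Proposition~\ref{prop:collapse}), which answers the decidability question of \cite{CR}.
\item For two or more agents, if either restriction on recursion is dropped, the valid sentences are not recursively enumerable (Theorem~\ref{thm:limits}).
\end{enumerate}
The main tool is a translation that removes all updates and fixed points. It produces only exponentially many subformulas, and its modal depth is linear (Theorem~\ref{thm:translation}).

\textbf{Motivating example:}
A contractor $a$ negotiates with suppliers $b$ and $c$. We would like to express three statements.
\begin{itemize}
\item \textit{Version 1:} Given her present commitment, $a$ enters an agreement with $b$ only if $b$ commits to deliver.
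\item \textit{Version 2:} This remains so however often the parties renegotiate using a given list of moves.
\item \textit{Version 3:} If $a$ and the suppliers take turns in choosing moves, $a$ can force such a situation in finitely many rounds.
\end{itemize}
The first statement already lies outside the stratified language. The other two call for fixed points.

\textbf{Overview:}
Sections~\ref{sec:static} and~\ref{sec:SC1} treat the static logic. Section~\ref{sec:dynamic} defines \DDSLn{} and formalizes the example. Section~\ref{sec:prop} studies iterated updates, and Section~\ref{sec:SC2} proves soundness and completeness. Section~\ref{sec:complexity} determines the complexity, and Section~\ref{sec:limits} shows that both restrictions are needed. Section~\ref{sec:concl} concludes.

\section{Unstratified Deontic Logic for Simplicial Complexes}
\label{sec:static}

Fix a finite non-empty set $\agents$ of agents and pairwise disjoint, countably infinite sets $P_a$ of atoms, for $a\in\agents$. A \emph{group} is a non-empty subset of $\agents$. The letters $G,H,K,L$ denote groups, and we drop braces in subscripts.

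\begin{definition}[Simplicial model]
A \emph{chromatic complex} $(C,\chi)$ is a non-empty family $C$ of non-empty finite sets, called \emph{faces}, that is closed under non-empty subsets, together with a coloring $\chi$ of its vertices by agents that is injective on each face. A \emph{simplicial model} $\CC=(C,\chi,l)$ also assigns a set $l(v)\subseteq P_{\chi(v)}$ to each vertex $v$. If $G\subseteq\chi(X)$, then $X_G$ denotes the subface of $X$ with color set $G$.
\end{definition}

\begin{definition}[Static language and semantics]
The \emph{static} formulas are given by
\[
\varphi::=\top\mid p_a\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\D_G\varphi ,
\]
with no condition on the scope of $\D_G$. They are evaluated at arbitrary faces. The connectives are classical, and
\begin{itemize}
\item $\CC,X\models p_a$ iff $p_a\in l(v)$ for some $v\in X$;
\item $\CC,X\models\D_G\varphi$ iff $G\subseteq\chi(X)$ and $\CC,Y\models\varphi$ for every face $Y\supseteq X_G$.
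\end{itemize}
\end{definition}

This is the semantics of \cite{CR}. Validity, satisfiability and equivalence refer to all pointed models $(\CC,X)$. We abbreviate
\[
E_G:=\D_G\top,\qquad \Diamond_G\varphi:=E_G\wedge\neg\D_G\neg\varphi,\qquad O_G:=E_G\wedge\bigwedge_{b\notin G}\neg E_b .
\]
Thus $E_G$ says that $G\subseteq\chi(X)$, and $O_G$ says that $G=\chi(X)$.

The \emph{depth} $\dep(\theta)$ of a static formula is the nesting depth of its modalities, where the formulas $E_G$ count as having depth $0$. Its \emph{size} $\|\theta\|$ is the number of its distinct subformulas. In algorithms, each subformula of a static formula is stored only once.

\section{Soundness and Completeness of \texorpdfstring{\DSLu}{DSLu}}
\label{sec:SC1}

We take the axioms of \cite{CR} without their stratification conditions, omitting \textbf{K}, which follows from \textbf{C} and \textbf{RM}. We add the axioms \textbf{Max} and \textbf{P} of \cite{GKLR23,GKLR24}.

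\begin{definition}[Axiom system \DSLu]
\label{def:AX}
The system consists of the propositional tautologies, modus ponens, and:
\begin{itemize}
\item \textbf{T}: $\D_G\varphi\to\varphi$
\item \textbf{4}: $\D_G\varphi\to\D_G\D_G\varphi$
\item \textbf{WN}: $p_a\to\D_ap_a$
\item \textbf{C}: $\D_G\varphi\wedge\D_G\psi\to\D_G(\varphi\wedge\psi)$
\item \textbf{RE}: $E_G\wedge\neg\D_G\varphi\to\D_G\neg\D_G\varphi$
\item \textbf{EM}: $E_G\to E_H$, for $H\subseteq G$
\item \textbf{MON}: $E_G\wedge\D_H\varphi\to\D_G\varphi$, for $H\subseteq G$
\item \textbf{EU}: $E_H\wedge E_K\to E_{H\cup K}$
\item \textbf{NE}: $\bigvee_{a\in\agents}E_a$
\item \textbf{Max}: $E_G\to\Diamond_GO_G$
\item \textbf{P}: $O_G\wedge\varphi\to\D_G(O_G\to\varphi)$
\item \textbf{RM}: from $\varphi\to\psi$ infer $\D_G\varphi\to\D_G\psi$.
\end{itemize}
\end{definition}

\begin{theorem}[Static soundness and completeness, cf.\ \cite{GKLR24}]
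\label{thm:static}
\DSLu{} is sound, and every \DSLu-consistent set of static formulas is satisfiable.
\end{theorem}

\begin{proof}
Having the same $G$-colored subface is an equivalence relation on the faces where $G$ is present, and it becomes finer as $G$ grows. This gives \textbf{T}, \textbf{4}, \textbf{C}, \textbf{RE}, \textbf{MON} and \textbf{RM}. Axioms \textbf{Max} and \textbf{P} hold because $X_G$ is the unique face with color set $G$ that contains $X_G$. The remaining axioms are immediate.

For a maximal consistent set $\Gamma$, put $\chi(\Gamma)=\{a\mid E_a\in\Gamma\}$. This set is non-empty by \textbf{NE}. By \textbf{EM} and \textbf{EU}, $E_G\in\Gamma$ iff $G\subseteq\chi(\Gamma)$. By \textbf{RM}, $\D_G\varphi\in\Gamma$ implies $E_G\in\Gamma$. Write $\Gamma\approx_G\Delta$ if $E_G\in\Gamma$ and the two maximal consistent sets contain the same formulas of the form $\D_G\varphi$. This relation is symmetric and transitive. We need three facts.

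\emph{(i) If $E_G\in\Gamma$ and $\D_G\varphi\notin\Gamma$, then $\varphi\notin\Delta$ for some $\Delta\approx_G\Gamma$.} The set $\{\psi\mid\D_G\psi\in\Gamma\}\cup\{\neg\varphi\}$ is consistent by \textbf{C} and \textbf{RM}. Any maximal consistent extension $\Delta$ satisfies $\Delta\approx_G\Gamma$ by \textbf{4} and \textbf{RE}.

\emph{(ii) If $\Gamma\approx_G\Delta$ and $H\subseteq G$, then $\Gamma\approx_H\Delta$.} If $\D_H\psi\in\Gamma$, then $\D_G\D_H\psi\in\Gamma$ by \textbf{4} and \textbf{MON}. Hence $\D_H\psi\in\Delta$ by \textbf{T}. The converse is symmetric.

\emph{(iii) For $G\subseteq\chi(\Gamma)$ there is a unique $\Gamma_G\approx_G\Gamma$ with $\chi(\Gamma_G)=G$.} Existence follows from \textbf{Max} and (i). If $\Delta,\Delta'$ both qualify and $\varphi\in\Delta$, then \textbf{P} puts $\D_G(O_G\to\varphi)$ in $\Delta$, hence in $\Delta'$. So $\varphi\in\Delta'$ by \textbf{T}.

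By (ii) and (iii), $\Gamma_{\chi(\Gamma)}=\Gamma$, and $\Gamma\approx_G\Delta$ implies $\Gamma_H=\Delta_H$ for $H\subseteq G$. In particular $(\Gamma_G)_H=\Gamma_H$.

Extend the given set to a maximal consistent $\Gamma$. We build a chromatic complex and label its faces with maximal consistent sets $\lambda(X)$ so that
\[
\chi(\lambda(X))=\chi(X)\quad\text{and}\quad\lambda(X_G)=\lambda(X)_G .
\]
Start with one simplex with color set $\chi(\Gamma)$, and label its $G$-colored subface by $\Gamma_G$. At each of $\omega$ stages, treat every existing face $X$, every $G\subseteq\chi(X)$ and every $\D_G\varphi\notin\lambda(X)$ as follows. Choose $\Delta\approx_G\lambda(X)$ with $\varphi\notin\Delta$. Attach a simplex $Y$ with color set $\chi(\Delta)$, such that $Y_G=X_G$ and all its other vertices are new. Label each $Y_H$ by $\Delta_H$. The old subfaces of $Y$ are those with $H\subseteq G$, and they already carry this label.

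In the union of all stages, put $l(v)=\lambda(\{v\})\cap P_{\chi(v)}$. We show by induction that $X\models\varphi$ iff $\varphi\in\lambda(X)$. For atoms, use the provable equivalence of $p_a$ and $\D_ap_a$. If $\D_G\varphi\in\lambda(X)$, then $G\subseteq\chi(X)$, and every $Y\supseteq X_G$ satisfies $\lambda(Y)\approx_G\lambda(X_G)\approx_G\lambda(X)$. So $\varphi\in\lambda(Y)$ by \textbf{T}. If $\D_G\varphi\notin\lambda(X)$, then either $G\not\subseteq\chi(X)$ or the construction supplied a refuting face. \qed
\end{proof}

For the next lemma we use two results of Gr\"adel \cite{Gradel}. Every satisfiable guarded first-order sentence has a finite model. Satisfiability of guarded sentences is in EXPTIME when the number of variables and the arities are bounded.

\begin{lemma}[Finite models]
\label{lem:finite}
Let $\theta$ be static.
\begin{enumerate}
\item If $\theta$ is satisfiable, it has a finite model. Its satisfiability is decidable in time exponential in a polynomial of $\|\theta\|$.
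\item If $|\agents|=2$ and $\theta$ is satisfiable, it has a model with at most $2(\|\theta\|+1)^{\dep(\theta)}$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take one variable $x_a$ per agent, and let $x_G$ be the tuple of variables of $G$. Use a unary predicate for each atom of $\theta$, and $|G|$-ary predicates $F_G$ and $T_{\psi,G}$ for each group $G$ and subformula $\psi$. Form the conjunction of $\bigvee_G\exists x_G(F_G(x_G)\wedge T_{\theta,G}(x_G))$ with all sentences
\[
\forall x_G\Big(F_G(x_G)\to\bigwedge_{H\subseteq G}F_H(x_H)\wedge\bigwedge_\psi\big(T_{\psi,G}(x_G)\leftrightarrow c_{\psi,G}\big)\Big).
\]
Here $c_{\psi,G}$ is the truth condition of $\psi$. For $\top$, $\neg$ and $\wedge$ it is the evident Boolean condition. For $p_a$ it is $p_a(x_a)$ if $a\in G$, and false otherwise. For $\D_H\rho$ it is false if $H\not\subseteq G$, and otherwise it is
\[
\bigwedge_{K\supseteq H}\forall x_{K\setminus H}\big(F_K(x_K)\to T_{\rho,K}(x_K)\big).
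\]
The conjunction is guarded, has $|\agents|$ variables, and has length polynomial in $\|\theta\|$. A simplicial model of $\theta$ satisfies it when $F_G$ lists the faces with color set $G$ and $T_{\psi,G}$ lists those among them that satisfy $\psi$. Conversely, a first-order model gives a simplicial model with a face $\{(a,u_a)\mid a\in G\}$ for each tuple $u_G\in F_G$. By induction, $T_{\psi,G}$ describes the truth of $\psi$ at these faces. Gr\"adel's results now apply.

2. Let $\agents=\{a,b\}$, $d=\dep(\theta)$ and $\CC,X\models\theta$. We build a tree with a map $f$ to $\CC$ that preserves faces, colors and valuations. Level $0$ is a copy of $X$. Let $u$ have level less than $d$. For each subformula $\D_{\chi(u)}\psi$ such that $\psi$ fails at some edge $\{f(u),w\}$, give $u$ one child that is mapped to such a $w$. The tree has the required size.

We claim that a subformula $\psi$ has the same value at $Y$ and at $f(Y)$ whenever all vertices of $Y$ have level at most $d-\dep(\psi)$. Atoms, the formulas $E_G$ and the connectives are immediate, and $\D_{ab}\psi$ is equivalent to $E_{ab}\wedge\psi$. Consider $\D_a\psi$ with $\psi\neq\top$, and let $u\in Y$ have color $a$. The induction hypothesis applies to every face containing $u$. The images of these faces contain $f(u)$, and they include a face refuting $\psi$ if any face containing $f(u)$ refutes it. The case $\D_b\psi$ is symmetric. \qed
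\end{proof}

\section{Dynamic Deontic Logic with Fixed Points}
\label{sec:dynamic}

Update models and formulas are defined by simultaneous induction. A \emph{sentence} is a formula without free fixed-point variables.

\begin{definition}[Commitment update model]
An \emph{update model} $\UU=(U,\chi,\com)$ is a finite chromatic complex with a sentence $\com(e)$ for each vertex $e$. If $\chi(e)=a$, then $\com(e)$ is a Boolean combination of $\top$, atoms in $P_a$, sentences $\D_a\psi$, and sentences $[\UU',\beta]\psi$ with $\chi(\beta)=\{a\}$. The model is \emph{basic} if these combinations involve only $\top$ and atoms. For a face $\alpha\in U$ we put
\[
\pre(\alpha):=E_{\chi(\alpha)}\wedge\bigwedge_{e\in\alpha}\com(e).
\]
\end{definition}

\begin{definition}[Language $\LL^\nu$]
\label{def:lang}
The formulas of $\LL^\nu$ are given by
\[
\varphi::=\top\mid p_a\mid z\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\D_G\varphi\mid[\UU,\alpha]\varphi\mid\nu z.\varphi ,
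\]
where $\alpha$ is a face of $\UU$. In $\nu z.\varphi$ the variable $z$ must be \emph{positive}: its free occurrences lie under an even number of negations. We impose two restrictions:
\begin{description}
\item[(S1)] in $\D_G\varphi$, the formula $\varphi$ is a sentence;
\item[(S2)] in $[\UU,\alpha]\varphi$ with $\UU$ not basic, the formula $\varphi$ is a sentence.
\end{description}
\end{definition}

We write $[\alpha]$ for $[\UU,\alpha]$, and $\varphi(\theta)$ for the result of substituting $\theta$ for $z$. The duals are $\langle\alpha\rangle\varphi:=\neg[\alpha]\neg\varphi$ and $\mu z.\varphi:=\neg\nu z.\neg\varphi(\neg z)$. Fixed-point sentences may occur anywhere, including under $\D_G$ and inside commitment formulas. The \emph{length} $|\varphi|$ counts symbols, with all faces and commitment formulas of an update model written out at each of its occurrences.

\begin{definition}[Product update and semantics]
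The faces of $\CC\otimes\UU$ are the pairs $(Y,\beta)\in C\times U$ with $\chi(Y)=\chi(\beta)$ and $\CC,Y\models\pre(\beta)$. Such a pair stands for the set of all $(v,e)\in Y\times\beta$ with $\chi(v)=\chi(e)$. The vertex $(v,e)$ has the color and valuation of $v$. For $H=\chi(\alpha)$,
\[
\CC,X\models[\alpha]\varphi\quad\text{iff}\quad\CC,X\not\models\pre(\alpha)\ \text{ or }\ \CC\otimes\UU,(X_H,\alpha)\models\varphi .
\]
To evaluate fixed points in $\CC$, consider the set of all pointed models $(\CC',X')$ where $\CC'$ arises from $\CC$ by finitely many updates occurring in the formula. Variables denote subsets of this set, and $\nu z.\varphi$ denotes the greatest fixed point of the monotone operator defined by $\varphi$.
\end{definition}

The product and the clause for $[\alpha]$ are those of \cite{CR}. At a face with a vertex $v$ of color $\chi(e)$, the truth of $\com(e)$ depends only on $v$. Hence the product is closed under non-empty subsets. Fixed points have their usual $\mu$-calculus meaning on the transition system of pointed models. Admitting further updates into that system does not change truth values.

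We next locate the logics of \cite{CR} inside $\LL^\nu$. A formula is \emph{$G$-stratified} if it is a Boolean combination of $\top$, atoms of members of $G$, and formulas $\D_H\psi$ and $[\alpha]\psi$ with $\chi(\alpha)=H$, where $H\subseteq G$ and $\psi$ is $H$-stratified. The commitment formulas at $a$-colored vertices must be $\{a\}$-stratified. The language of \textbf{DDSL} consists of the $\agents$-stratified formulas, and that of \textbf{DSL} of the static ones among them.

\begin{proposition}[Stratified formulas are propositional]
\label{prop:collapse}
If $\psi$ is $H$-stratified and $\chi(\alpha)=H$, then
\[
\models\D_H\psi\leftrightarrow E_H\wedge\psi\qquad\text{and}\qquad\models[\alpha]\psi\leftrightarrow(\pre(\alpha)\to\psi).
\]
Satisfiability for \textbf{DSL} and for \textbf{DDSL} is NP-complete.
\end{proposition}

\begin{proof}
We show simultaneously, by induction, that every $G$-stratified formula is equivalent to a Boolean combination of formulas $p_a$ and $E_a$ with $a\in G$. Suppose that this holds for $\psi$ and $H$. Where $H$ is present, the truth of $\psi$ then depends only on the valuations of the $H$-colored vertices. These valuations are the same at $X$, at every $Y\supseteq X_H$, and at $(X_H,\alpha)$. This gives both equivalences, and with them the induction step.

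The resulting Boolean combination has linear length, and it is satisfiable iff it holds in a model consisting of one simplex. So the problem is in NP. It contains propositional satisfiability. \qed
\end{proof}

The first equivalence is also a direct consequence of the Group Invariance lemma of \cite{CR}. The proof shows that every update model with stratified commitment formulas acts exactly like a basic one. Thus (S2) allows recursion through all of them.

\subsection{\textit{Formalized Motivating Example}}

\begin{example}
Let $p_b$ mean that $b$ delivers. Version 1 is $\gamma:=\D_a(E_b\to p_b)$. It is true at an isolated $a$-vertex, and becomes false there when we attach an edge to a $b$-vertex without $p_b$. By Proposition~\ref{prop:collapse} and its proof, $\gamma$ has no stratified equivalent.

Let $A$ and $B$ be finite sets of faces of basic update models, listing the moves of the contractor and of the suppliers. Versions 2 and 3 are
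\[
\nu z.\Big(\gamma\wedge\bigwedge_{\alpha\in A\cup B}[\alpha]z\Big)
\qquad\text{and}\qquad
\mu z.\Big(\gamma\vee\bigvee_{\alpha\in A}\langle\alpha\rangle\Big(\bigvee_{\beta\in B}\langle\beta\rangle\top\wedge\bigwedge_{\beta\in B}[\beta]z\Big)\Big).
\]
\end{example}

\section{Properties of Iterated Commitment Updates}
\label{sec:prop}

Repeated updates can enlarge a complex without bound. We show that, for basic updates, a static formula only detects how often each face has been used, and only up to a threshold.

Let $\UU$ be an update model with $m$ faces. A \emph{profile} $\sigma$ is a non-empty finite multiset of faces of $\UU$ that all have the same color set $\chi(\sigma)$. We write $\sigma(\beta)$ for the multiplicity of $\beta$, and $\pre(\sigma)$ for the conjunction of the $\pre(\beta)$ with $\sigma(\beta)>0$. For $K\subseteq\chi(\sigma)$, the profile $\sigma_K$ is obtained by replacing each member $\beta$ by $\beta_K$.

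\begin{definition}[Translation along a profile]
\label{def:prof}
For a static formula $\theta$, define $\theta^\sigma$ as follows. The translation fixes $\top$ and commutes with $\neg$ and $\wedge$. It sends $p_a$ to $\bot$ if $a\notin\chi(\sigma)$, and it sends $\D_K\psi$ to $\bot$ if $K\not\subseteq\chi(\sigma)$. In the remaining cases $p_a^\sigma=p_a$, $E_K^\sigma=\top$, and, for $\psi\neq\top$,
\[
(\D_K\psi)^\sigma=\D_K\bigwedge\big\{\pre(\tau)\to\psi^\tau\ \big|\ K\subseteq\chi(\tau),\ \tau_K=\sigma_K\big\}.
\]
\end{definition}

The conjunction is finite, since each $\tau$ has as many members as $\sigma$. If $\UU$ is basic, then $\theta^\sigma$ is static and $\dep(\theta^\sigma)\le\dep(\theta)$. Write $\CC\otimes\UU^k$ for the result of updating $k$ times with $\UU$.

\begin{lemma}[Correctness]
\label{lem:profile}
Suppose that $\UU$ is basic or that $k=1$. Let $\beta_1,\dots,\beta_k$ enumerate a profile $\sigma$ with color set $H$, and let $\CC,X\models\pre(\sigma)$. For every static $\theta$,
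\[
\CC\otimes\UU^k,(X_H,\beta_1,\dots,\beta_k)\models\theta\quad\text{iff}\quad\CC,X\models\theta^\sigma .
\]
\end{lemma}

\begin{proof}
The faces of $\CC\otimes\UU^k$ are the tuples $(Z,\gamma_1,\dots,\gamma_k)$ of faces with a common color set such that $\CC,Z\models\pre(\gamma_i)$ for all $i$. For $k=1$ this is the definition. For basic $\UU$ it holds because updates preserve colors and valuations.

We use induction on $\theta$. The only case that needs an argument is $\D_K\psi$ with $K\subseteq H$. The faces containing the $K$-colored part of $(X_H,\beta_1,\dots,\beta_k)$ are exactly the tuples $(Y_L,\gamma_1,\dots,\gamma_k)$ where the $\gamma_i$ have a common color set $L\supseteq K$, $(\gamma_i)_K=(\beta_i)_K$, and $Y\supseteq X_K$ satisfies every $\pre(\gamma_i)$. The profile $\tau$ of such a sequence satisfies $\tau_K=\sigma_K$. Conversely, every $\tau$ with $\tau_K=\sigma_K$ has an enumeration with $(\gamma_i)_K=(\beta_i)_K$. The claim follows from the induction hypothesis at the faces $Y$. \qed
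\end{proof}

For $t\ge1$, write $\sigma\equiv_t\sigma'$ if $\min(\sigma(\beta),t)=\min(\sigma'(\beta),t)$ for all faces $\beta$. Such profiles contain the same faces, so they have the same color set and the same precondition. The value $\min(x+y,t)$ is determined by $\min(x,t)$ and $\min(y,t)$. Hence $\equiv_t$ is preserved by restriction to a group and by adding a face.

\begin{lemma}[Threshold]
\label{lem:threshold}
If $\dep(\theta)\le d$ and $\sigma\equiv_{m^d}\sigma'$, then $\theta^\sigma$ and $\theta^{\sigma'}$ are equivalent.
\end{lemma}

\begin{proof}
We use induction on $\theta$, for all $d$ at once. Again only $\D_K\psi$ with $K\subseteq\chi(\sigma)$ and $\psi\ne\top$ needs an argument. Put $t=m^{d-1}$, so that $\sigma_K\equiv_{mt}\sigma'_K$. Given $\tau$ with $\tau_K=\sigma_K$, we construct $\tau'\equiv_t\tau$ with $\tau'_K=\sigma'_K$.

For each face $\gamma$ with color set $K$, let $B_\gamma$ be the set of faces with color set $\chi(\tau)$ that contain $\gamma$. These sets are pairwise disjoint and have at most $m$ elements. If $\sigma_K(\gamma)=\sigma'_K(\gamma)$, let $\tau'$ agree with $\tau$ on $B_\gamma$. Otherwise both numbers are at least $mt$, so $\tau(\beta_0)\ge t$ for some $\beta_0\in B_\gamma$. Put $\tau'(\beta)=\min(\tau(\beta),t)$ for the other $\beta\in B_\gamma$, and choose $\tau'(\beta_0)$ so that the total on $B_\gamma$ is $\sigma'_K(\gamma)$. Then $\tau'(\beta_0)\ge mt-(m-1)t=t$, as required.

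By the induction hypothesis, $\pre(\tau)\to\psi^\tau$ is equivalent to $\pre(\tau')\to\psi^{\tau'}$. By symmetry, the conjunctions for $\sigma$ and for $\sigma'$ have the same conjuncts up to equivalence. \qed
\end{proof}

Let $\Sigma$ be a finite set of static formulas that contains $\top$ and is closed under subformulas. A sentence is \emph{flat over $\Sigma$} if it is built from variables and members of $\Sigma$, called its \emph{leaves}, by $\neg$, $\wedge$, $\nu$ and basic update modalities.

\begin{lemma}[Elimination of fixed points]
\label{lem:elim}
Let $\varphi$ be flat over $\Sigma$, and let $s$ be its length when each leaf counts as one symbol. Suppose that all members of $\Sigma$ have depth at most $d$. Then $\varphi$ is equivalent to a static formula of depth at most $d$ over the atoms of $\varphi$. This formula has size at most $|\Sigma|\cdot2^{\mathrm{poly}(s+d)}$ and is computable in time polynomial in that bound.
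\end{lemma}

\begin{proof}
Let $\UU$ be the disjoint union of the update models of $\varphi$, or a single vertex with commitment $\top$ if there are none. It has $m\le s$ faces. Put $T=m^d$. Let $M$ consist of the empty multiset $0$ and all profiles whose multiplicities are at most $T$. Then $|M|\le(T+1)^m$. We put $\theta^0=\theta$ and $0_H=0$.

Let $\sigma\in M$, and let $\alpha$ be a face with color set $H$. If $\sigma=0$ or $H\subseteq\chi(\sigma)$, define $\sigma\cdot\alpha\in M$ by adding $\alpha$ to $\sigma_H$ and then lowering all multiplicities above $T$ to $T$. Otherwise $\sigma\cdot\alpha$ is undefined.

\emph{A finite transition system.} Fix $(\CC,X)$. Give $M$ an $\alpha$-transition from $\sigma$ to $\sigma\cdot\alpha$ whenever the latter is defined and $\CC,X\models\pre(\alpha)$. Declare a leaf $\theta$ true at $\sigma$ iff $\CC,X\models\theta^\sigma$. Relate the pointed model obtained by executing $\alpha_1,\dots,\alpha_k$ from $(\CC,X)$ to the state $0\cdot\alpha_1\cdots\alpha_k$. We check that this relation is a bisimulation, with the leaves as propositional letters.

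For $k=0$ the conditions hold by definition. Let $k\ge1$ and $H=\chi(\alpha_k)$. The color sets of the $\alpha_i$ form a descending chain, and the face reached is $(X_H,(\alpha_1)_H,\dots,(\alpha_k)_H)$. The model reached is a union of connected components of $\CC\otimes\UU^k$, so static formulas may be evaluated in the latter. By induction on $k$, the profile of $(\alpha_1)_H,\dots,(\alpha_k)_H$ is $\equiv_T$-equivalent to $0\cdot\alpha_1\cdots\alpha_k$. Hence the leaves agree, by Lemmas~\ref{lem:profile} and~\ref{lem:threshold}. Since $\UU$ is basic, a further face $\alpha$ is executable iff $\chi(\alpha)\subseteq H$ and $\CC,X\models\pre(\alpha)$. Hence the transitions agree too.

The $\mu$-calculus is invariant under bisimulation \cite{BS}. Therefore $\CC,X\models\varphi$ iff $\varphi$ holds at the state $0$ of this system.

\emph{Evaluation by static formulas.} The set $M$ and the operation $\sigma\cdot\alpha$ do not depend on $(\CC,X)$. We may thus represent a subset of $M$ by an $M$-indexed tuple of static formulas, whose $\sigma$-component is true at $(\CC,X)$ iff $\sigma$ belongs to the subset. A leaf $\theta$ is represented by $(\theta^\sigma)_{\sigma\in M}$. The connectives act componentwise. The modality $[\alpha]$ sends $(\rho_\sigma)_\sigma$ to the tuple with components $\pre(\alpha)\to\rho_{\sigma\cdot\alpha}$, or $\top$ where $\sigma\cdot\alpha$ is undefined. For $\nu z.\psi$, start from the constant tuple $\top$ and apply the construction for $\psi$ a total of $|M|$ times. For each $(\CC,X)$ this iterates a monotone operator on the subsets of $M$, so it reaches the greatest fixed point.

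The $0$-component of the final tuple is equivalent to $\varphi$. It is a Boolean combination of formulas $\theta^\sigma$ and $\pre(\alpha)$, so its depth is at most $d$.

\emph{Size.} At most $s$ fixed points are nested, so the evaluation creates $O(s|M|^{s+1})$ subformulas. The recursion of Definition~\ref{def:prof} preserves the number of members of a profile. It therefore only meets profiles with at most $mT$ members, and there are at most $N=(mT+1)^m$ of these. All the formulas $\theta^\sigma$ together have $O(|\Sigma|N^2s)$ subformulas. Both $|M|^{s+1}$ and $N$ are $2^{\mathrm{poly}(s+d)}$. \qed
\end{proof}

Call a subformula of the form $\top$, $p_a$, $\D_G\rho$, or $[\UU,\beta]\rho$ with $\UU$ not basic, a \emph{block}. By (S1) and (S2), every block is a sentence. Every formula is built from its outermost blocks and from variables by $\neg$, $\wedge$, $\nu$ and basic update modalities.

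\begin{theorem}[Translation]
\label{thm:translation}
Every sentence $\varphi\in\LL^\nu$ is equivalent to a static formula of depth at most $|\varphi|$ and size $2^{\mathrm{poly}(|\varphi|)}$, which is computable in time $2^{\mathrm{poly}(|\varphi|)}$.
\end{theorem}

\begin{proof}
We translate by recursion. Atoms and $\top$ are unchanged, and in $\D_G\psi$ we translate $\psi$.

For $[\UU,\alpha]\psi$ with $\UU$ not basic, first translate $\psi$ into $\theta$ and translate all commitment formulas. By Lemma~\ref{lem:profile} with $k=1$, the sentence is equivalent to $\pre(\alpha)\to\theta^{\{\alpha\}}$. Replace the commitment formulas in it by their translations. If these have depth at most $c$, the result has depth at most $\dep(\theta)+c$. Apart from the preconditions, it has $O(|U|^2\|\theta\|)$ subformulas.

Any other sentence is not a block. Translate its outermost blocks, and apply Lemma~\ref{lem:elim} to the resulting flat sentence.

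In all cases the depth bound follows by induction. Put $n=|\varphi|$. Each step starts from at most $n$ translations and multiplies the largest of their sizes by at most $2^{\mathrm{poly}(n)}$. The recursion has depth at most $n$, which gives the bounds on size and time. \qed
\end{proof}

\section{Soundness and Completeness of \texorpdfstring{\DDSLn}{DDSLnu}}
\label{sec:SC2}

The reduction axioms below follow the pattern of \cite{BMS}. The axiom and rule for fixed points are those of Kozen \cite{Kozen}.

\begin{definition}[Axiom system \DDSLn]
The system derives sentences of $\LL^\nu$. It has the axioms and rules of Definition~\ref{def:AX} for all sentences, together with the following, where $\alpha$ is a face of $\UU$ and $H=\chi(\alpha)$:
\begin{itemize}
\item \textbf{R0}: $[\alpha]\top$
\item \textbf{R1a}: $[\alpha]p_a\leftrightarrow(\pre(\alpha)\to p_a)$, for $a\in H$
\item \textbf{R1b}: $[\alpha]p_a\leftrightarrow\neg\pre(\alpha)$, for $a\notin H$
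\item \textbf{R2}: $[\alpha]\neg\varphi\leftrightarrow(\pre(\alpha)\to\neg[\alpha]\varphi)$
\item \textbf{R3}: $[\alpha](\varphi\wedge\psi)\leftrightarrow[\alpha]\varphi\wedge[\alpha]\psi$
\item \textbf{R4a}: $[\alpha]\D_K\varphi\leftrightarrow\big(\pre(\alpha)\to\D_K\bigwedge_{\beta\in U,\ \beta\supseteq\alpha_K}[\beta]\varphi\big)$, for $K\subseteq H$
\item \textbf{R4b}: $[\alpha]\D_K\varphi\leftrightarrow\neg\pre(\alpha)$, for $K\not\subseteq H$
\item \textbf{RA}: from $\varphi\to\psi$ infer $[\alpha]\varphi\to[\alpha]\psi$
\item \textbf{Fix}: $\nu z.\psi\to\psi(\nu z.\psi)$
\item \textbf{Ind}: from $\theta\to\psi(\theta)$ infer $\theta\to\nu z.\psi$.
\end{itemize}
We write $\Gamma\vdash\varphi$ if $\bigwedge\Gamma_0\to\varphi$ is derivable for some finite $\Gamma_0\subseteq\Gamma$.
\end{definition}

\begin{remark}
The axiom \textbf{R4a} of \cite{CR} has $\D_K[\alpha]\varphi$ on the right. This is unsound without stratification. Let $\CC$ and $\UU$ each be a single $\{a,b\}$-colored edge, let both commitment formulas be $\top$, and let $\alpha$ be the $a$-vertex of $\UU$. At the edge of $\CC$, the sentence $\D_a[\alpha]\neg E_b$ is true and $[\alpha]\D_a\neg E_b$ is false.
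\end{remark}

\begin{theorem}[Soundness]
Every sentence derivable in \DDSLn{} is valid.
\end{theorem}

\begin{proof}
The argument for the static axioms applies to arbitrary sentences. For \textbf{R4a}, suppose $\CC,X\models\pre(\alpha)$. The faces of $\CC\otimes\UU$ containing $(X_K,\alpha_K)$ are exactly the faces $(Y_{\chi(\beta)},\beta)$ with $Y\supseteq X_K$, $\beta\supseteq\alpha_K$ and $\CC,Y\models\pre(\beta)$. Both sides say that $\varphi$ holds at all of them. The other reduction axioms and \textbf{RA} hold because an executable $\alpha$ leads to a single face, which has color set $H$ and the valuation of $X_H$. Finally, \textbf{Fix} and \textbf{Ind} are sound by the Knaster--Tarski theorem. \qed
\end{proof}

\begin{lemma}[Monotonicity]
\label{lem:mono}
Let $z$ be positive in $\psi$, and let no other variable be free in $\psi$. If $\vdash\theta\to\rho$, then $\vdash\psi(\theta)\to\psi(\rho)$.
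\end{lemma}

\begin{proof}
We prove this by induction on $\psi$, allowing other free variables that are replaced by arbitrary sentences. At the same time we prove the reverse implication when all free occurrences of $z$ are negative. Blocks have no free variables. The connectives are handled propositionally, and basic updates by \textbf{RA}. For $\psi=\nu y.\eta(z,y)$ with $z$ positive, put $\xi=\nu y.\eta(\theta,y)$. By \textbf{Fix} and the induction hypothesis, $\vdash\xi\to\eta(\rho,\xi)$. By \textbf{Ind}, $\vdash\xi\to\nu y.\eta(\rho,y)$. The negative case is symmetric. \qed
\end{proof}

\begin{lemma}[Provable reduction]
\label{lem:reduce}
Every sentence of $\LL^\nu$ is provably equivalent to a static formula.
\end{lemma}

\begin{proof}
The \emph{rank} of a sentence is the number of occurrences of $\nu$ and of update modalities in it, including those inside commitment formulas. We use induction on rank, and then on length. The cases of $\top$, atoms, connectives and $\D_G$ follow by propositional reasoning and \textbf{RM}.

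\emph{Case $[\UU,\alpha]\psi$.} The sentence $\psi$ and all $\pre(\beta)$ with $\beta\in U$ have smaller rank, so they are provably equivalent to static formulas. By \textbf{RA} we may assume that $\psi$ is static. An inner induction on static $\psi$, using \textbf{R0}--\textbf{R4b}, shows that $[\beta]\psi$ is provably equivalent to a static formula for all $\beta\in U$ simultaneously.

\emph{Case $\nu z.\psi$.} For static $\theta$, the sentence $\psi(\theta)$ has smaller rank. So there are static formulas $\theta_k$ with
\[
\theta_0=\top\qquad\text{and}\qquad\vdash\theta_{k+1}\leftrightarrow\psi(\theta_k).
\]
By Lemma~\ref{lem:mono}, \textbf{Fix} and induction on $k$, we have $\vdash\theta_{k+1}\to\theta_k$ and $\vdash\nu z.\psi\to\theta_k$ for all $k$.

Choose static equivalents of the outermost blocks of $\psi$. Let $d$ bound their depths, and let $Q$ be the finite set of atoms occurring in them or in $\psi$. By Lemma~\ref{lem:elim} and induction on $k$, every $\theta_k$ is equivalent to a static formula of depth at most $d$ over $Q$. Since $\agents$ and $Q$ are finite, there are finitely many such formulas up to equivalence. The descending chain $(\theta_k)$ therefore stabilizes, and $\theta_N\to\theta_{N+1}$ is valid for some $N$. This implication is static, so it is derivable by Theorem~\ref{thm:static}. Hence $\vdash\theta_N\to\psi(\theta_N)$, and \textbf{Ind} gives $\vdash\theta_N\to\nu z.\psi$. Thus $\vdash\nu z.\psi\leftrightarrow\theta_N$. \qed
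\end{proof}

\begin{theorem}[Strong completeness and finite models]
\label{thm:main}
Let $\Gamma\cup\{\varphi\}$ be a set of sentences of $\LL^\nu$. Then $\Gamma\vdash\varphi$ iff $\varphi$ holds in every pointed simplicial model satisfying $\Gamma$. Moreover, $\vdash\varphi$ iff $\varphi$ holds in every finite pointed simplicial model.
\end{theorem}

\begin{proof}
Soundness gives both implications from left to right. Suppose $\Gamma\not\vdash\varphi$. By Lemma~\ref{lem:reduce}, replace each member of $\Gamma\cup\{\neg\varphi\}$ by a provably equivalent static formula. The resulting set is consistent in \DDSLn{}, hence in \DSLu{}. It has a model by Theorem~\ref{thm:static}, and by soundness this model satisfies $\Gamma\cup\{\neg\varphi\}$. If $\Gamma$ is empty, Lemma~\ref{lem:finite} provides a finite model. \qed
\end{proof}

\section{Complexity of \texorpdfstring{\DDSLn}{DDSLnu}}
\label{sec:complexity}

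We begin with the lower bounds. When a vertex is said to \emph{code} a value from a finite set, we reserve enough atoms of its color and let each valuation determine exactly one value. Expressions such as $\fm{ph}=i$ denote the corresponding Boolean formulas.

With three agents, $\D_a$ acts as a universal modality on the link of an $a$-vertex, while $\D_{ab}$ and $\D_{ac}$ move inside that link. A sequence of $n$ updates can replace the link by $2^n$ filtered copies, and a single $\D_a$ then inspects all of them.

\begin{lemma}[Three agents]
\label{lem:three}
If $|\agents|\ge3$, satisfiability is 2EXPTIME-hard for sentences with basic updates and no fixed points.
\end{lemma}

\begin{proof}
Consider alternating Turing machines with tape alphabet $\{0,1\}$. Each pair of a non-halting state and a symbol has two transitions $(q',s',\delta)$, where $\delta\in\{-1,1\}$. An instance consists of a machine and a number $n$ in unary. It is promised that, from state $q_0$ at cell $0$ of the all-zero tape, every computation halts and stays in the cells $0,\dots,2^n-1$. Deciding acceptance is 2EXPTIME-hard, because alternating exponential space equals 2EXPTIME \cite{CKS} and an input can be built into the machine.

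\emph{Nodes and successors.} A $b$-vertex codes a state $\fm{st}$, a head position $h$ with bits $h_1,\dots,h_n$, a scanned bit $\fm{rd}$, the last written bit $\fm{wr}$, the last move $\fm{mv}$, a phase $\fm{ph}\in\mathbb Z_3$ and a flag $\fm{init}$. A $c$-vertex codes a flag $\fm{dat}$, an address with bits $j_1,\dots,j_n$ and a bit $\fm{one}$. It is a \emph{datum} if $\fm{dat}$ holds, and a \emph{connector} otherwise.

Fix an $a$-vertex $v$. A \emph{node} is a $b$-vertex $x$ such that $\{v,x\}$ is a face. A $c$-vertex $y$ is \emph{attached} to $x$ if $\{v,x,y\}$ is a face. Write $x\rightsquigarrow x'$ if some connector is attached to both nodes and the phase of $x'$ is that of $x$ plus one. A \emph{node formula} is a Boolean combination of atoms of $b$ and formulas $\D_{ab}\rho$. Its truth at a face containing $v$ and $x$ depends only on $x$. For a node formula $\psi$, the node formula
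\[
\fm{Next}\,\psi:=\bigvee_{i\in\mathbb Z_3}\Big(\fm{ph}=i\wedge\Diamond_{ab}\big(E_c\wedge\neg\fm{dat}\wedge\Diamond_{ac}(E_b\wedge\fm{ph}=i+1\wedge\psi)\big)\Big)
\]
says that some $\rightsquigarrow$-successor satisfies $\psi$. Put $\fm{All}\,\psi:=\neg\fm{Next}\,\neg\psi$.

\emph{Control.} For a transition $t=(q',s',\delta)$, let $\fm{Go}_t:=\fm{Next}(\fm{st}=q'\wedge\fm{wr}=s'\wedge\fm{mv}=\delta)$. Let $B_{\delta,i}$ be a Boolean formula of polynomial length for the $i$-th bit of $h+\delta$ modulo $2^n$. The formula $\fm{Ctrl}$ is the conjunction of the following:
\begin{itemize}
\item $\fm{st}$ is not a rejecting state;
\item $B_{\delta,i}\to\fm{All}(\fm{mv}=\delta\to h_i)$ and $\neg B_{\delta,i}\to\fm{All}(\fm{mv}=\delta\to\neg h_i)$, for all $\delta,i$;
\item $(\fm{st}=q\wedge\fm{rd}=s)\to\fm{Go}_t\wedge\fm{Go}_{t'}$, for universal $q$ with transitions $t,t'$ on $s$;
\item $(\fm{st}=q\wedge\fm{rd}=s)\to\fm{Go}_t\vee\fm{Go}_{t'}$, for existential $q$ with transitions $t,t'$ on $s$.
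\end{itemize}

\emph{Selecting a cell.} For $1\le i\le n$, the basic update model $\mathcal S_i$ consists of two triangles $\{e,f^0,g^0\}$ and $\{e,f^1,g^1\}$. The vertices $e,f^k,g^k$ have colors $a,b,c$, and
\[
\com(e)=\com(f^k)=\top,\qquad\com(g^k)=(\fm{dat}\to j_i=k).
\]
Execute $\mathcal S_1,\dots,\mathcal S_n$, each at the face $\{e\}$. The nodes of the resulting $a$-vertex $(v,e,\dots,e)$ are the pairs $(x,j)$, where $x$ is an old node and $j\in\{0,1\}^n$ records the triangles chosen. The vertices attached to $(x,j)$ are the pairs $(y,j)$, where $y$ is attached to $x$ and is either a connector or a datum with address $j$. Hence $(x,j)\rightsquigarrow(x',j')$ iff $x\rightsquigarrow x'$ and $j=j'$.

\emph{Tape.} Define
\begin{gather*}
\fm{Sym}_1:=\Diamond_{ab}(\fm{dat}\wedge\fm{one}),\qquad\fm{Sym}_0:=\Diamond_{ab}(\fm{dat}\wedge\neg\fm{one}),\\
\fm{Here}:=\Diamond_{ab}\Big(\fm{dat}\wedge\bigwedge_i(j_i\leftrightarrow h_i)\Big).
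\end{gather*}
The formula $\fm{Tape}$ is the conjunction of
\begin{align}
&\fm{Sym}_0\leftrightarrow\neg\fm{Sym}_1,\label{t1}\\
&\fm{Here}\to(\fm{Sym}_1\leftrightarrow\fm{rd})\wedge\fm{All}(\fm{Sym}_1\leftrightarrow\fm{wr}),\label{t2}\\
&\neg\fm{Here}\to(\fm{Sym}_0\to\fm{All}\,\fm{Sym}_0)\wedge(\fm{Sym}_1\to\fm{All}\,\fm{Sym}_1),\label{t3}\\
&\fm{init}\to\fm{Sym}_0.\label{t4}
\end{align}
The following sentence is computable in polynomial time:
\begin{align*}
\Phi:={}&\Diamond_a(E_b\wedge\fm{init}\wedge\fm{st}=q_0\wedge h=0)\ \wedge\ \D_a(E_b\to\fm{Ctrl})\\
&\wedge\ [\mathcal S_1,\{e\}]\cdots[\mathcal S_n,\{e\}]\,\D_a(E_b\to\fm{Tape}).
\end{align*}

Suppose that $\Phi$ holds at a face with $a$-vertex $v$. Then $\fm{Tape}$ holds at every $(x,j)$. By \eqref{t1}, each node $x$ has a datum for each address, and its data with the same address agree on $\fm{one}$. So $x$ determines a tape, and with $\fm{st}$ and $h$ it determines a configuration. Moreover, $\fm{Here}$ holds at $(x,j)$ iff $j$ is the head position of $x$. By \eqref{t2}, $\fm{rd}$ is the scanned symbol.

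If $x\rightsquigarrow x'$, then by \eqref{t2} and \eqref{t3} the tape of $x'$ arises from that of $x$ by writing the bit $\fm{wr}$ of $x'$ at the head position of $x$. By $\fm{Ctrl}$, the head moves by the value $\fm{mv}$ of $x'$. Thus a witness for $\fm{Go}_t$ codes the configuration obtained by applying $t$. By induction on the maximal length of the remaining computation, every reachable configuration coded by a node is accepting. The initial configuration is coded by a node, by \eqref{t4} and the first conjunct of $\Phi$. So the machine accepts.

Conversely, take an accepting computation tree. Create one $a$-vertex $v$ and one node for each position of the tree. The node codes the corresponding values, its phase is its depth modulo $3$, and only the root has the flag $\fm{init}$. Attach $2^n$ data to each node to describe its tape. For each tree edge, attach a new connector to its two ends. Then $\rightsquigarrow$ is the child relation, and $\Phi$ holds at $\{v\}$. \qed
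\end{proof}

\begin{lemma}[Two agents]
\label{lem:two}
If $|\agents|=2$, satisfiability is NEXPTIME-hard for sentences with basic updates and no fixed points.
\end{lemma}

\begin{proof}
As in \cite{AS}, we reduce from the following NEXPTIME-complete problem (see \cite{Pap}). We are given a finite set of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and $n$ in unary. The question is whether the $2^n\times2^n$ square has a compatible tiling with $t_0$ at the origin.

A $b$-vertex codes a flag $\fm{dat}$, a role in $\{0,1\}$, a position with bits $j_1,\dots,j_{2n}$, and a tile. It is a datum if $\fm{dat}$ holds. For $r\in\{0,1\}$ and $1\le i\le2n$, let $\mathcal S_{r,i}$ be the path $g^0,f^0,e,f^1,g^1$. The vertices $f^k$ have color $a$, the others have color $b$, and
\[
\com(e)=\neg\fm{dat},\qquad\com(f^k)=\top,\qquad\com(g^k)=\fm{dat}\wedge(\fm{role}=r\to j_i=k).
\]
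Let $[\mathcal S]$ abbreviate the sequence of all $4n$ modalities $[\mathcal S_{r,i},\{e\}]$. Execute it at a $b$-vertex $u$ that is not a datum. The neighbors of the resulting vertex are the triples $(x,j^0,j^1)$, where $x$ is a neighbor of $u$ and $j^0,j^1$ are arbitrary positions. The data adjacent to $(x,j^0,j^1)$ are copies of those data adjacent to $x$ that have some role $r$ and the position $j^r$.

Put
\[
T_{r,t}:=\Diamond_a(\fm{dat}\wedge\fm{role}=r\wedge\fm{tile}=t),\qquad A_{r,i}:=\Diamond_a(\fm{dat}\wedge\fm{role}=r\wedge j_i).
\]
The formula $\fm{Check}$ first says that for each $r$ exactly one tile $t^r$ satisfies $T_{r,t^r}$. A datum of each role is then present, so the formulas $A_{r,i}$ give the bits of $j^r$. Using these bits, $\fm{Check}$ further says:
\begin{itemize}
\item if $j^0=j^1$, then $t^0=t^1$;
\item if $j^0$ is the origin, then $t^0=t_0$;
\item if $j^1$ is the right (upper) neighbor of $j^0$, then $(t^0,t^1)$ is horizontally (vertically) compatible.
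\end{itemize}
This is a Boolean combination of polynomial length. Consider the sentence
\[
\neg\fm{dat}\wedge\Diamond_bE_a\wedge[\mathcal S]\,\D_b(E_a\to\fm{Check}).
\]
If it holds at a face with $b$-vertex $u$, fix a neighbor $x$ of $u$. The tile $t^r$ at $(x,j^0,j^1)$ depends only on $j^r$. By $\fm{Check}$, the two resulting maps from positions to tiles coincide and form a tiling. Conversely, given a tiling, take an edge $\{u,x\}$ and join $x$ to one datum for each role and position, carrying the tile at that position. The sentence holds at $\{u\}$. \qed
\end{proof}

\begin{theorem}[Complexity]
\label{thm:complexity}
For a fixed set $\agents$, satisfiability of sentences of $\LL^\nu$ is NEXPTIME-complete if $|\agents|=2$, and 2EXPTIME-complete if $|\agents|\ge3$. The same holds for the sentences with basic updates and no fixed points.
\end{theorem}

\begin{proof}
The lower bounds are Lemmas~\ref{lem:three} and~\ref{lem:two}. Given $\varphi$, compute its static equivalent $\theta$ by Theorem~\ref{thm:translation}. Lemma~\ref{lem:finite}(1) decides $\theta$ in time doubly exponential in a polynomial of $|\varphi|$. For two agents, Lemma~\ref{lem:finite}(2) shows that it suffices to consider models with at most $2(\|\theta\|+1)^{|\varphi|}=2^{\mathrm{poly}(|\varphi|)}$ vertices. We guess one and evaluate all subformulas of $\theta$ at all its faces in exponential time. \qed
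\end{proof}

\section{Limits of Axiomatizability}
\label{sec:limits}

The semantics of Section~\ref{sec:dynamic} also makes sense without (S1) and (S2). We show that neither can be dropped. The argument for (S2) measures paths by deleting their ends repeatedly, an idea from \cite{MM}. The argument for (S1) stores counters in the multiplicities of a profile, which recursion through $\D_G$ can read beyond any threshold.

\begin{theorem}
\label{thm:limits}
Let $|\agents|\ge2$. In each of the following two languages, the set of valid sentences is not recursively enumerable:
\begin{enumerate}
\item the language obtained by keeping (S1) and dropping (S2);
\item the language obtained by dropping (S1) and allowing only basic updates.
\end{enumerate}
The same holds for validity over finite models.
\end{theorem}

\begin{proof}
A two-counter machine has finitely many instructions $\ell$. An instruction halts, or increments a counter $i\in\{1,2\}$ and goes to $\ell'$, or tests a counter $i$. A test goes to $\ell'$ if the counter is zero, and otherwise decrements it and goes to $\ell''$. The machines that do not halt from $\ell_0$ with both counters zero are not recursively enumerable \cite{Minsky}. It suffices to compute a sentence that has a finite model if the machine halts, and no model otherwise.

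We use least solutions of finite systems of positive equations $z_\ell=\psi_\ell$. By Beki\'c's principle these can be written with nested $\mu$ operators \cite{BS}. In the resulting formula, free variables occur only under modalities that already govern a variable in the system. We write $\fm{Halt}$ for the $\ell_0$-component of the least solution. Halting instructions have the equation $z_\ell=\top$.

\emph{1.} Each vertex of color $a$ or $b$ codes a sort in $\{0,\dots,4\}$ and a phase in $\mathbb Z_3$. For $1\le s\le4$, let $\mathcal P_s$ be a single edge $\{e_a,e_b\}$ with
\[
\com(e_a):=\Big(\fm{sort}_a=s\to\bigvee_{i\in\mathbb Z_3}\big(\fm{ph}_a=i\wedge\Diamond_a(E_b\wedge\fm{sort}_b=s\wedge\fm{ph}_b=i+1)\big)\Big),
\]
and symmetrically for $e_b$. On the graph of $a$- and $b$-vertices, this update deletes exactly the vertices of sort $s$ that have no neighbor of sort $s$ with the next phase. Write $\langle s\rangle$ for $\langle\mathcal P_s,\{e_a\}\rangle$, and put $Z_s:=\neg\Diamond_a(E_b\wedge\fm{sort}_b=s)$.

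At an $a$-vertex $v$ of sort $0$ these updates are always executable. Let $r_s\in\mathbb N\cup\{\infty\}$ be the least number of applications of $\mathcal P_s$ after which $Z_s$ holds at $v$. The update $\mathcal P_s$ inspects and changes only the subgraph of sort $s$. So it lowers a positive finite $r_s$ by one and leaves the other numbers unchanged. Therefore
\[
\fm{Eq}_i:=\mu z.\big((Z_{2i-1}\wedge Z_{2i})\vee(\neg Z_{2i-1}\wedge\neg Z_{2i}\wedge\langle2i-1\rangle\langle2i\rangle z)\big)
\]
holds iff $r_{2i-1}=r_{2i}<\infty$. We represent counter $i$ by $r_{2i-1}-r_{2i}$. Increments and tests have the equations
\[
z_\ell=\neg Z_{2i}\wedge\langle2i\rangle z_{\ell'}\qquad\text{and}\qquad z_\ell=(\fm{Eq}_i\wedge z_{\ell'})\vee(\neg\fm{Eq}_i\wedge\langle2i-1\rangle z_{\ell''}).
\]
Consider $E_a\wedge\fm{sort}_a=0\wedge\fm{Eq}_1\wedge\fm{Eq}_2\wedge\fm{Halt}$, which obeys (S1). In any model of it, all $r_s$ are finite and both counters start at zero. Each unfolding of an equation performs one correct step, and the least solution requires finitely many steps to reach a halting instruction. So the machine halts.

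Conversely, suppose it halts within $N\ge1$ steps. Attach four paths to $v$, one of each sort $1,\dots,4$. Each has $N$ vertices, with alternating colors and with phases increasing away from $v$. Then all $r_s$ equal $N$, so no increment is blocked, and the sentence holds at $\{v\}$.

\emph{2.} Consider a graph with twelve \emph{places}. For $i=1,2$ it has a path $(i,0),(i,1),\dots,(i,4)$ and a further place $(i,*)$ adjacent to $(i,1)$. Each $b$-vertex of a model codes a label, which is a place or the symbol $\fm{link}$. The basic update model $\mathcal V$ is a graph with the following vertices:
\begin{itemize}
\item for each place $P$, an $a$-vertex $e_P$ with commitment $\top$;
\item for each pair of adjacent places $P,P'$, a $b$-vertex with commitment $\fm{lab}=\fm{link}$, joined to $e_P$ and $e_{P'}$;
\item for each place $P$, a $b$-vertex $g_P$ with commitment $\fm{lab}=P$, joined to all $e_{P'}$ with $P'\ne P$.
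\end{itemize}
Define
\begin{align*}
\fm{Free}_P&:=\Diamond_a(E_b\wedge\fm{lab}=P),\\
\fm{Move}\,\psi&:=\Diamond_a\big(E_b\wedge\fm{lab}=\fm{link}\wedge\Diamond_b(E_a\wedge\psi)\big),\\
\fm{Rich}&:=\nu z.\Big(\fm{Move}\,\top\wedge\bigwedge_P\fm{Free}_P\wedge\neg\fm{Move}\,\neg z\Big).
\end{align*}
The sentence $\fm{Rich}$ holds at the center of a finite star with one $b$-vertex for each label.

An $a$-vertex $(x,e_{P_1},\dots,e_{P_k})$ of $\CC\otimes\mathcal V^k$ consists of a base vertex $x$ and $k$ \emph{tokens} on the places $P_1,\dots,P_k$. Suppose that $x$ satisfies $\fm{Rich}$ in $\CC$. A vertex labeled $P$ can only be paired with $g_P$, so $\fm{Free}_P$ holds iff no token is on $P$. In a $\fm{Move}$ step, each token stays or passes to an adjacent place, and every combination of such choices is possible. The new base vertex again satisfies $\fm{Rich}$ in $\CC$.

Let $R$ consist of the four places $(i,0)$ and $(i,4)$. Between instructions all tokens lie in $R$, and counter $i$ is the number of tokens on $(i,0)$. Put
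\begin{align*}
\fm{Rest}&:=\bigwedge_{P\notin R}\fm{Free}_P,\qquad\qquad\fm{At}_P:=\neg\fm{Free}_P\wedge\bigwedge_{P'\notin R\cup\{P\}}\fm{Free}_{P'},\\
\fm{One}_i&:=\fm{At}_{(i,1)}\wedge\neg\fm{Move}(\neg\fm{Free}_{(i,2)}\wedge\neg\fm{Free}_{(i,*)}),\\
\fm{Dec}_i\,\psi&:=\fm{Move}\big(\fm{One}_i\wedge\fm{Move}\big(\fm{At}_{(i,2)}\wedge\fm{Move}(\fm{At}_{(i,3)}\wedge\fm{Move}(\fm{Rest}\wedge\psi))\big)\big).
\end{align*}
Start with all tokens in $R$. The first step of $\fm{Dec}_i$ moves some tokens from $(i,0)$ to $(i,1)$ and moves nothing else. By $\fm{One}_i$ it moves exactly one, since two tokens could then split between $(i,2)$ and $(i,*)$. The second step must move this token to $(i,2)$, and nothing else. The third moves it to $(i,3)$, possibly together with tokens from $(i,4)$. The fourth moves all tokens on $(i,3)$ to $(i,4)$. So these four steps are possible iff counter $i$ is positive. They lower it by exactly one and leave the other counter unchanged.

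Increments and tests now have the equations
\[
z_\ell=\langle\mathcal V,\{e_{(i,0)}\}\rangle z_{\ell'}\qquad\text{and}\qquad z_\ell=(\fm{Free}_{(i,0)}\wedge z_{\ell'})\vee\fm{Dec}_i\,z_{\ell''}.
\]
Initially there are no tokens, and each unfolding performs one step of the machine. Hence, wherever $\fm{Rich}$ holds, $\fm{Halt}$ holds iff the machine halts. The required sentence is $\fm{Rich}\wedge\fm{Halt}$. \qed
\end{proof}

\section{Conclusion and Further Work}
\label{sec:concl}

The completeness theorem for joint commitments extends to the unstratified language with finite update models, and to nested fixed points that recur through basic updates only. Removing stratification raises the complexity of satisfiability from NP to NEXPTIME for two agents, and to 2EXPTIME for any fixed larger number. The fixed points do not raise it further. With at least two agents, allowing recursion through the group modality as well, or through arbitrary updates, rules out a recursive axiomatization.

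Two extensions are not covered here. The first consists of updates that change the valuation of a vertex. They need not commute, so profiles no longer describe their iterations. The second consists of operators such as common commitment, which recur through the group modality alone. Theorem~\ref{thm:limits} uses recursion through both kinds of modality within one system of equations, so it does not settle whether such operators can be added to \DDSLn.

\end{document}
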